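\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage,algorithm,parskip}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ve}{vec}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\JJ}{\mathbf J}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Tay}{\mathsf T}

\title{Minimax Recovery of Latent Euclidean Embedding\\ from Bipartite Relational Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
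\maketitle

\begin{abstract}
Multidimensional unfolding places $N$ row objects and $J\le N$ column objects in one Euclidean space, using noisy cross-set relations whose means are a known function of a drift minus the squared distance. The best available bound on the largest position error, due to Chen, Chen and Zhang, multiplies the entrywise error of an estimated signal matrix by a condition number of the configuration. We show that this factor can be removed. Under their assumptions, a polynomial-time estimator has error $O_p(\sqrt{\log N/J})$ for linear and nonlinear links, whatever the condition number. The same rate holds for some configurations with infinite condition number. We then determine the actual cost of weak identification. Let $q_1$ and $q_2$ be $\sqrt{NJ}$ times the algebraic distances of the two point sets from their nearest quadrics. For smooth links and $N=J^{O(1)}$, the minimax rate is
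\[
\sqrt{\frac{\log N}{J}}+\min\Bigl\{1,\Bigl(\frac{q_1^2}{\sqrt N}+\frac{q_2^2}{\sqrt J}\Bigr)^{-1}\Bigr\},
\]
with no logarithmic gap. The upper bounds need only a mean model and follow from one inequality that makes no identifiability assumption. The lower bound covers Gaussian, binary, binomial and Poisson responses.
\end{abstract}

\noindent\textbf{Keywords:} relational data, multidimensional unfolding, latent space model, weak identification, minimax rate

\section{Introduction}\label{sec:intro}

Ratings of items by users and votes on bills by legislators are bipartite relational data: each observation concerns one object from each of two sets. Multidimensional unfolding displays both sets in a common Euclidean space, so that strongly related objects are close \citep{schonemann,chen2021}. Such a display is read one point at a time. It is therefore natural to ask how accurately all the points can be located simultaneously.

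\citet{ccz}, henceforth CCZ, studied this question for an $N\times J$ data matrix with means $f(\tau-\|\theta_i-\theta_{N+j}\|^2)$, where $\theta_u\in\R^K$, the link $f$ is known and $J\le N=J^{O(1)}$. Distances within a set are not observed, so a spectral decomposition determines each set only up to an affine map, and the two sets must then be aligned. The main bipartite result of CCZ (Theorem~4 and Corollary~3) bounds the largest position error, modulo rigid motions, by
\begin{equation}\label{eq:ccz}
O_p\Bigl(\frac{\sqrt{NJ}}{q_{NJ}}\,\delta_{NJ}\Bigr).
\end{equation}
Here $q_{NJ}\lesssim\sqrt{NJ}$ is a lower bound on the smallest nontrivial singular value of the Jacobian of the alignment problem. The factor $\delta_{NJ}$ is the entrywise error of their signal estimator. It is $\sqrt{\log(NJ)/J}$ for the identity link and, up to logarithms, $J^{-1/(2K+4)}$ for other links. This result leaves three issues open.

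\begin{enumerate}
\item \textbf{Error amplification.} A better signal estimator reduces $\delta_{NJ}$ but leaves the factor $\sqrt{NJ}/q_{NJ}$. Even with $\delta_{NJ}\asymp\sqrt{\log N/J}$, the bound is uninformative once $q_{NJ}\lesssim\sqrt{N\log N}$.
\item \textbf{Identifiability conditions.} The bound needs a nondegenerate Jacobian, a global separation condition, distinct eigenvalues, and $K+2$ large singular values of the signal matrix. Identifiable configurations can violate these conditions.
\item \textbf{Optimality.} No lower bound accompanies \eqref{eq:ccz}, so it does not tell us how weak the identification can be before recovery becomes impossible.
\end{enumerate}

We address all three. We estimate an unconstrained factorization of the signal, and then form two independent and nearly unbiased estimates of the quadratic features of every object. The sets are aligned by minimizing the inner product of the two resulting residual vectors. The errors of individual objects then average out in the alignment, which a worst-case entrywise analysis cannot exploit.

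Theorem~\ref{thm:main} bounds the error of this estimator for every bounded configuration whose two sets have nondegenerate covariance. Under the assumptions of CCZ it replaces \eqref{eq:ccz} by $O_p(\sqrt{\log N/J})$ (Corollary~\ref{cor:quartic}). Beyond those assumptions, weak identification contributes an additive term, and Theorem~\ref{thm:minimax} shows that both terms are minimax optimal. For example, let $N=J=n$, and let $q$ be the larger of the two identification strengths in the abstract. Then the rate $\sqrt{\log n/n}$ is attainable exactly when $q\gtrsim n^{1/2}(\log n)^{-1/4}$, and uniformly consistent recovery is possible exactly when $q/n^{1/4}\to\infty$.

\subsection{Related Literature}

The algebra of our alignment step goes back to \citet{schonemann}, who solved noiseless unfolding by writing the main effects as quadratic functions of affine coordinates. The role of quadrics in the rigidity of complete bipartite frameworks is also classical \citep{bolker,connelly}. On the statistical side, \citet{chen2021} proved average recovery bounds under anchor-point conditions. CCZ, the closest work to ours, proved the uniform bound \eqref{eq:ccz}. We use their model and their loss.

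Sharp or nearly sharp uniform rates are known for related models that have no alignment problem. These include classical scaling \citep{vishwanath}, unipartite latent space models \citep{tian}, and exponential-family factor models \citep{huang}. In particular, \citet{huang} obtain sharp row-wise errors with an efficient algorithm. Inserting such an estimator into \eqref{eq:ccz} would improve $\delta_{NJ}$ only. Our first stage follows the spectral-then-refinement scheme of \citet{zhang2020}, \citet{chenli} and CCZ, with a spectral bound of the type given by \citet{xu} and a sampling lemma of the type given by \citet{candes}.

Our second stage draws on work about measurement error. Least squares fitting of a quadric to noisy points is biased, and it can be corrected when the noise has a known structure \citep{kukush}. We instead use a cross-product of independent estimates, as in split-sample instrumental variables \citep{angrist}. The ratio $q_1^2/\sqrt N$ is analogous to the concentration parameter divided by the square root of the number of instruments, which governs consistency with many weak instruments \citep{chao,mikusheva}. Evaluating Taylor polynomials at independent estimates is a known way to reduce bias \citep{zhou,koltchinskii}; see \citet{bonhomme} for related corrections with incidental parameters. Our lower bound uses random-sign priors in the manner of \citet{ingster}. What is new here is the use of these devices for unfolding, where the noisy points must themselves be extracted from a nonlinear two-way model, and the matching bounds that result.

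\subsection{Notation}

Write $[n]=\{1,\ldots,n\}$ and let $\JJ_n=I_n-\one_n\one_n^\top/n$ be the centering matrix. The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\mathrm{SVD}_k$ is the best rank-$k$ approximation. For an array $X=(X_{ij})$ of scalars or vectors indexed by $[N]\times[J]$, put
\[
|X|_p=\Bigl(\frac1{NJ}\sum_{i,j}\|X_{ij}\|^p\Bigr)^{1/p},\qquad |X|_\infty=\max_{i,j}\|X_{ij}\|.
\]
We set $n_1=N$, $n_2=J$ and
\[
\xi=\sqrt{\log N/J}.
\]
The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $K$, $f$ and the fixed constants in the assumptions and algorithms. They never depend on $N$, $J$ or the true parameters. All statements are for sufficiently large $J$. ``With high probability'' means with probability $1-o(1)$, uniformly over the true parameters.

Section~\ref{sec:model} describes the model and its geometry. Section~\ref{sec:methods} defines the estimator, Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} discusses their limits. The proofs are in the appendices.

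\section{Bipartite Distance-Based Latent Space Model}\label{sec:model}

A configuration $\Theta=(\theta_u)_{u\in[N+J]}$ consists of row points $x_i=\theta_i$ and column points $a_j=\theta_{N+j}$ in $\R^K$. Let $D(\Theta)=(\|x_i-a_j\|^2)_{N\times J}$. We observe independent variables $y_{ij}$ with
\begin{equation}\label{eq:model}
\E y_{ij}=f(m^*_{ij}),\qquad M^*=(m^*_{ij})=\tau_0\one_N\one_J^\top-D(\Theta^*).
\end{equation}
The drift $\tau_0$ and the configuration $\Theta^*$ are fixed and unknown. The loss is the pseudometric
\[
d_c(\Theta,\Theta')=\min_{O,\,b}\ \max_{u\in[N+J]}\|\theta_u-O\theta'_u-b\|,
\]
where $O$ is orthogonal and $b\in\R^K$. We abbreviate $d(\Theta)=d_c(\Theta,\Theta^*)$.

\subsection{The Alignment Ambiguity}

The bounded configurations that double centering cannot distinguish from the truth form the set
\[
\cA=\bigl\{\Theta:\ \max_u\|\theta_u\|\le C_2,\ \ \JJ_ND(\Theta)\JJ_J=\JJ_ND(\Theta^*)\JJ_J\bigr\},
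\]
where $C_2$ is a large constant. For $\Theta\in\cA$, the matrix $D(\Theta)-D(\Theta^*)$ is a row effect plus a column effect. We measure these two effects by
\[
l_1(\Theta)=\|\JJ_N\{D(\Theta)-D(\Theta^*)\}\|_F^2,\qquad
l_2(\Theta)=\|\{D(\Theta)-D(\Theta^*)\}\JJ_J\|_F^2 .
\]
Their sum is the population alignment loss of CCZ with the drift profiled out:
\begin{equation}\label{eq:l}
l(\Theta):=l_1(\Theta)+l_2(\Theta)=\min_\tau\|\tau\one_N\one_J^\top-D(\Theta)-M^*\|_F^2 .
\end{equation}

\subsection{Identification Strength}

Let $\Var_1$ and $\Var_2$ denote empirical variances over the true row points and the true column points. For $g\in\{1,2\}$, define $q_g(\Theta^*)\ge0$ by
\begin{equation}\label{eq:q}
q_g(\Theta^*)^2=NJ\,\min\bigl\{\Var_g(\theta^\top S\theta+b^\top\theta):\ S=S^\top,\ \|S\|_F^2+\|b\|^2=1\bigr\}.
\end{equation}
Thus $q_g(\Theta^*)=0$ exactly when set $g$ lies on a quadric, and $q_g(\Theta^*)\asymp\sqrt{NJ}$ when it is well spread over an open region. We show in Appendix~\ref{app:consequences} that, under Assumption~\ref{as:main} below,
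\begin{equation}\label{eq:growth}
l_g(\Theta)\gtrsim q_g(\Theta^*)^2\,d(\Theta)^2\qquad\text{for all }\Theta\in\cA .
\end{equation}
This inequality is global, so it needs no companion separation condition.

\section{Proposed Methods}\label{sec:methods}

Assign the pairs $(i,j)$ independently and uniformly to $L$ folds, independently of the data. Every step below that reads data uses a \emph{new} fold, meaning one that has not been used before. If $s\ge2$ is the smoothness of $f$, the constant $L=K+3+2s^{s+1}$ is enough. For a fold $\Omega$, write $\Omega_{i\cdot}=\{j:(i,j)\in\Omega\}$ and $\Omega_{\cdot j}=\{i:(i,j)\in\Omega\}$.

\subsection{Factor Estimation}

A \emph{factorization} $\Phi$ consists of vectors $\beta_i=(r_i,u_i)$ and $\alpha_j=(c_j,v_j)$ in $\R\times\R^K$. We regard it as the array $\Phi_{ij}=(\beta_i,\alpha_j)$, and define
\[
m(\beta_i,\alpha_j)=r_i+c_j+2u_i^\top v_j,\qquad A_j=(1,2v_j^\top)^\top,\qquad B_i=(1,2u_i^\top)^\top .
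\]
We call $\Phi$ \emph{exact} if $m(\beta_i,\alpha_j)=m^*_{ij}$ for all $i,j$. One exact factorization, denoted by $\Phi^*$, has $\beta_i=(\tau_0-\|x_i^*\|^2,x_i^*)$ and $\alpha_j=(-\|a_j^*\|^2,a_j^*)$.

Given a current estimate $\widehat\Phi$, with associated quantities $\widehat m_{ij}$, $\widehat A_j$ and $\widehat B_i$, consider increments $z_{ij}=(\delta_i,\eta_j)\in\R^{K+1}\times\R^{K+1}$. Set
\[
(\cD z)_{ij}=\delta_i^\top\widehat A_j+\eta_j^\top\widehat B_i,\qquad
\cZ=\Bigl\{z:\sum_j\eta_j\widehat A_j^\top=0\Bigr\},\qquad
W_{ij}=\frac{y_{ij}-f(\widehat m_{ij})}{f'(\widehat m_{ij})}.
\]
The linear least squares operator of a fold $\Omega$ is
\[
\cL_\Omega X=\argmin_{z\in\cZ}\sum_{(i,j)\in\Omega}\{X_{ij}-(\cD z)_{ij}\}^2 ,
\]
with the minimum-norm solution taken in case of ties. Let $F$ be an antiderivative of $f$.

\begin{algorithm}[!htb]
\caption{Factor estimation}\label{alg:factor}
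\begin{enumerate}
\item \textbf{Input:} the data, the folds, $K$, $f$ and a projection constant $C_1$.
\item \textbf{Spectral start.} With a new fold $\Omega$ and $k_0=\lceil J^{K/(K+2)}\rceil$, let $\widetilde Y=(L\,1_{\{(i,j)\in\Omega\}}y_{ij})$ and $\widehat X=\mathrm{SVD}_{k_0}(\widetilde Y)$. Clip the entries of $\widehat X$ to $[f(-C_1),f(C_1)]$ and apply $f^{-1}$ to obtain $M^0$. Let $c_j^0$ be the mean of column $j$ of $M^0$. Let $v_j^0$ be $\sqrt J$ times row $j$ of the matrix of the $K$ leading right singular vectors of $\JJ_NM^0\JJ_J$. Let $\alpha_j^0$ be the projection of $(c_j^0,v_j^0)$ onto the ball of radius $C_1$.
\item \textbf{Row and column refinement.} With new folds $\Omega$ and $\Omega'$, solve the convex problems
\begin{align*}
\widehat\beta_i&\in\argmin_{\|\beta\|\le C_1}\sum_{j\in\Omega_{i\cdot}}\{F(m(\beta,\alpha_j^0))-y_{ij}m(\beta,\alpha_j^0)\},\\
\widehat\alpha_j&\in\argmin_{\|\alpha\|\le C_1}\sum_{i\in\Omega'_{\cdot j}}\{F(m(\widehat\beta_i,\alpha))-y_{ij}m(\widehat\beta_i,\alpha)\}.
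\end{align*}
\item \textbf{Gauss--Newton steps.} Repeat $K$ times, each time with a new fold: $\widehat\Phi\leftarrow\widehat\Phi+\cL_\Omega W$.
\item \textbf{Output:} $\widehat\Phi$.
\end{enumerate}
\end{algorithm}

\subsection{Bias Reduction}

From now on, $\widehat\Phi$ is the output of Algorithm~\ref{alg:factor} and is held fixed. The part of the model that the linearization ignores is the known function
\begin{equation}\label{eq:h}
h_{ij}(\delta,\eta)=\frac{f(m(\widehat\beta_i+\delta,\widehat\alpha_j+\eta))-f(\widehat m_{ij})}{f'(\widehat m_{ij})}-\delta^\top\widehat A_j-\eta^\top\widehat B_i .
\end{equation}
Its value and gradient vanish at zero. For any family $\chi=(\chi_{ij})$ of smooth functions on $\R^{2K+2}$, define the Taylor polynomial with separate arguments
\[
\Tay\chi[z^1,\ldots,z^{s-1}]_{ij}=\sum_{k=0}^{s-1}\frac1{k!}\nabla^k\chi_{ij}(0)[z^1_{ij},\ldots,z^k_{ij}],
\]
where $\nabla^k\chi_{ij}(0)$ is the $k$-th derivative, viewed as a $k$-linear form.

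The \emph{increment of depth $0$} is zero. To compute an \emph{increment of depth $t+1$}, first compute increments $z^1,\ldots,z^{s-1}$ of depth $t$ from disjoint collections of new folds. Then take a further new fold $\Omega$ and return
\begin{equation}\label{eq:recursion}
z=\cL_\Omega\bigl(W-\Tay h[z^1,\ldots,z^{s-1}]\bigr).
\end{equation}
When $s=2$, the correction vanishes and $z=\cL_\Omega W$.

\subsection{Configuration Recovery}

For $\gamma=(S,b)$ with $S$ positive definite, let $\Theta(\gamma;\Phi)$ be the configuration
\[
x_i=S^{1/2}u_i,\qquad a_j=S^{-1/2}(v_j+b).
\]
Define the feature vector $\phi(r,u)=(r,u,\ve(uu^\top))$ and the coefficient vectors
\[
p_1(\gamma)=(1,-2b,\ve S),\qquad p_2(\gamma)=(1,2S^{-1}b,\ve S^{-1}).
\]
Expanding the square gives
\begin{equation}\label{eq:additive}
m(\beta_i,\alpha_j)+\|x_i-a_j\|^2=\phi(\beta_i)^\top p_1(\gamma)+\phi(\alpha_j)^\top p_2(\gamma)+b^\top S^{-1}b .
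\end{equation}
For an exact factorization, the correct $\gamma$ makes the first term on the right constant in $i$ and the second constant in $j$. We search for it in
\[
\Gamma=\{(S,b):C_1^{-1}I\preceq S\preceq C_1I,\ \|b\|\le C_1\},
\]
with the norm $\|\gamma\|^2=\|S\|_F^2+\|b\|^2$. Finally, put
\begin{equation}\label{eq:nu}
\nu=NJ^{1-s},\qquad w=\max\Bigl\{1,\frac{\sqrt{N/J}}{1+\nu}\Bigr\}.
\end{equation}

\begin{algorithm}[!htb]
\caption{Cross-product alignment}\label{alg:align}
\begin{enumerate}
\item \textbf{Input:} $\widehat\Phi$, the smoothness $s$ and the remaining folds.
\item \textbf{Features.} Compute $s-1$ increments $z^1,\ldots,z^{s-1}$ of depth $s$. For $\chi_{ij}(\delta,\eta)=\phi(\widehat\beta_i+\delta)$, the vector $\Tay\chi[z^1,\ldots,z^{s-1}]_{ij}$ depends only on $i$; let it be row $i$ of $\widehat\Psi_1$. Form $\widehat\Psi_2$, with $J$ rows, from $\phi(\widehat\alpha_j+\eta)$ in the same way. Set $\widehat H_g=\sqrt{NJ/n_g}\,\JJ_{n_g}\widehat\Psi_g$ for $g=1,2$.
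\item \textbf{Second copy.} Repeat Step 2 with new folds to obtain $\widehat H_1'$ and $\widehat H_2'$.
\item \textbf{Alignment.} Let $\widehat l_g(\gamma)=\langle\widehat H_gp_g(\gamma),\widehat H'_gp_g(\gamma)\rangle$. Let $\widehat\gamma$ minimize $\widehat l_1+w\widehat l_2$ over an $N^{-1}$-net of $\Gamma$.
\item \textbf{Output:} $\widehat\Theta=\Theta(\widehat\gamma;\widehat\Phi)$.
\end{enumerate}
\end{algorithm}

\begin{remark}
The net can be chosen with $O(N^{K(K+3)/2})$ points, so the procedure runs in polynomial time for fixed $K$ and $s$. The proof also applies to a minimizer over all of $\Gamma$. Neither algorithm uses the noise variances or the identification strengths.
\end{remark}

\section{Theoretical Guarantees}\label{sec:theory}

The latent dimension $K$ is fixed throughout.

\begin{assumption}\label{as:main}
There are constants $C_0,\sigma$ and an integer $s\ge2$ such that $J\le N\le J^{C_0}$ and the following hold.
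\begin{enumerate}
\item[1.1.] $\max_u\|\theta_u^*\|\le C_0$ and $|\tau_0|\le C_0$.
\item[1.2.] The empirical covariance matrices of the row points and of the column points have all eigenvalues at least $1/C_0$.
\item[1.3.] $\E\exp(|y_{ij}-f(m^*_{ij})|/\sigma)\le2$ for all $i,j$.
\item[1.4.] The link $f$ is $s$ times continuously differentiable, and $f'>0$ on $\R$.
\end{enumerate}
\end{assumption}

We take $C_1$ sufficiently large in terms of $(K,C_0)$, and $C_2$ sufficiently large in terms of $(K,C_0,C_1)$. Assumption~\ref{as:main} does not imply that $\Theta^*$ is identifiable.

\subsection{Factor Estimation}

\begin{theorem}\label{thm:factor}
Suppose Assumption~\ref{as:main} holds. With high probability, there is an exact factorization $\Phi$, with $|\Phi|_\infty$ bounded in terms of $(K,C_0)$, such that the output of Algorithm~\ref{alg:factor} satisfies $|\widehat\Phi-\Phi|_\infty\lesssim\xi$. Moreover, $|\widehat\Phi-\Phi|_{2s}=O_p(J^{-1/2})$, uniformly over the true parameters.
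\end{theorem}

In particular, the signal is estimated entrywise at rate $\xi$. For exponential families this parallels the row-wise bounds of \citet{huang}. We need the present version because it assumes only a mean model and its second bound has no logarithm.

\subsection{Configuration Recovery}

For $\lambda>0$, with $\nu$ and $w$ as in \eqref{eq:nu}, define the deterministic quantity
\begin{equation}\label{eq:omega}
\omega_\lambda(\Theta^*)=\sup\Bigl\{d(\Theta):\ \Theta\in\cA,\ \ l_1(\Theta)+w\,l_2(\Theta)\le\lambda\bigl(\sqrt N\,d(\Theta)+\nu\bigr)\Bigr\}.
\end{equation}

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{as:main} holds. For every $\varepsilon>0$ there is a constant $\lambda$, not depending on $N$, $J$ or the true parameters, such that with probability at least $1-\varepsilon$ the output of Algorithm~\ref{alg:align} satisfies
\[
d_c(\widehat\Theta,\Theta^*)\le C\sqrt{\frac{\log N}{J}}+\omega_\lambda(\Theta^*).
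\]
\end{theorem}

Any lower bound on the growth of the population loss now gives a rate. Quartic growth is already enough to make the second term negligible.

\begin{corollary}\label{cor:quartic}
Suppose Assumption~\ref{as:main} holds and
\begin{equation}\label{eq:quartic}
l(\Theta)\gtrsim NJ\min\{d(\Theta)^4,\,J^{-1}\}\qquad\text{for all }\Theta\in\cA .
\end{equation}
Then $d_c(\widehat\Theta,\Theta^*)=O_p(\sqrt{\log N/J})$. This applies in each of the following cases.
\begin{enumerate}
\item[(a)] The bipartite hypotheses of Corollary~3 of CCZ hold, the radius of their parameter set being a sufficiently large constant. Here we take $s=2$.
\item[(b)] Assumption~\ref{as:main} holds, $K=2$, and all points lie on a fixed ellipse $\theta^\top Q\theta=1$ that is not a circle. Each of the two sets has at least a fixed positive fraction of its points on each of five fixed disjoint closed arcs.
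\end{enumerate}
\end{corollary}

\begin{remark}
Case (a) improves \eqref{eq:ccz} under its own hypotheses. The gain is a factor $\sqrt{NJ}/q_{NJ}$ for the identity link, and a further power of $J$ for every nonlinear link. In case (b) the Jacobian condition of CCZ fails. Indeed, along $\Theta_t=\Theta((I+tQ,0);\Phi^*)$ we have $d(\Theta_t)\asymp|t|$, while the signal changes by only $O(t^2)$ per entry after the drift is adjusted. Knowing the signal to entrywise accuracy $\xi$ therefore guarantees only $\sqrt\xi$ for the configuration. Our estimator attains $\xi$ because it also uses the randomness of the errors.
\end{remark}

\begin{corollary}\label{cor:quadratic}
Suppose Assumption~\ref{as:main} holds and $l(\Theta)\ge q^2d(\Theta)^2$ on $\cA$, where $q>0$ may depend on $N$ and $J$. Then
\[
d_c(\widehat\Theta,\Theta^*)=O_p\Bigl(\sqrt{\frac{\log N}{J}}+\frac{\sqrt N}{q^2}+\frac{\sqrt\nu}{q}\Bigr).
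\]
The last term can be omitted if $N\lesssim J^{s-1}$. The last two can be omitted if $q\gtrsim\sqrt N$.
\end{corollary}

\subsection{Minimax Optimality}

For the lower bound we specify the distribution of the responses.

\begin{assumption}\label{as:family}
The response $y_{ij}$ has density $\exp\{\vartheta(m^*_{ij})y-\psi(\vartheta(m^*_{ij}))\}$ with respect to a fixed measure. The function $\vartheta$ is twice continuously differentiable, takes values in the interior of the natural parameter space, and satisfies $\psi'\circ\vartheta=f$.
\end{assumption}

This covers Gaussian responses with any link in Assumption~1.4, Bernoulli and binomial responses with logistic or probit link, and Poisson responses with exponential link. Together with Assumption~1.1, it implies Assumption~1.3.

Let $\mathcal C(q_1,q_2)$ be the set of $(\tau_0,\Theta^*)$ that satisfy Assumptions~1.1 and~1.2 and have $q_g(\Theta^*)\ge q_g$ for $g=1,2$. With the convention $1/0=\infty$, put
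\[
\mathcal R(q_1,q_2)=\sqrt{\frac{\log N}{J}}+\min\Bigl\{1,\Bigl(\frac{q_1^2}{\sqrt N}+\frac{q_2^2}{\sqrt J}\Bigr)^{-1}\Bigr\}.
\]

\begin{theorem}\label{thm:minimax}
Let $J\le N\le J^{C_0}$ and suppose Assumption~1.4 holds.
\begin{enumerate}
\item \textbf{(Upper bound)} Suppose Assumption~1.3 holds and $N\lesssim J^{s-1}$. For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all $q_1,q_2\ge0$,
\[
\sup_{\mathcal C(q_1,q_2)}\Pr\bigl\{d_c(\widehat\Theta,\Theta^*)>C_\varepsilon\mathcal R(q_1,q_2)\bigr\}\le\varepsilon .
\]
\item \textbf{(Lower bound)} Suppose Assumption~\ref{as:family} holds and $C_0$ is sufficiently large in terms of $K$. There are $c_K>0$, depending only on $K$, and $c>0$ such that, for all $q_1,q_2\in[0,c_K\sqrt{NJ}]$,
\[
\inf_{\widetilde\Theta}\ \sup_{\mathcal C(q_1,q_2)}\Pr\bigl\{d_c(\widetilde\Theta,\Theta^*)\ge c\,\mathcal R(q_1,q_2)\bigr\}\ge\frac15 ,
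\]
where the infimum is over all estimators, possibly randomized.
\end{enumerate}
\end{theorem}

\begin{remark}
When $N\asymp J$, two derivatives of $f$ suffice for the bounds to match. The identity, logistic, probit and exponential links are infinitely differentiable, so for them the bounds match whenever $N=J^{O(1)}$. One estimator attains the rate for all $(q_1,q_2)$. By \eqref{eq:growth}, the case $q_2=0$ shows that the term $\sqrt N/q^2$ in Corollary~\ref{cor:quadratic} cannot be improved while it is below one. The two sets are not equally informative: consistency requires $q_1\gg N^{1/4}$ if it rests on the rows, but only $q_2\gg J^{1/4}$ if it rests on the columns.
\end{remark}

\section{Discussion}\label{sec:discussion}

The error of bipartite configuration recovery has two additive parts. One is the cost of locating every object from its own row or column. The other is the cost of aligning the two sets, which is shared by all objects and matters only very near a degenerate configuration.

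Several questions remain. If $f$ has only $s$ derivatives and $N\gg J^{s-1}$, Theorem~\ref{thm:main} and both corollaries still apply, but we do not know whether the term involving $\nu$ is necessary. The lower bound is minimax over classes, and we do not claim that $\omega_\lambda$ is optimal at each individual configuration. Sample splitting costs constant factors that grow quickly with $s$, and we have not studied the procedure numerically. Finally, we have not revisited the unipartite part of CCZ, in which no alignment is needed.

\appendix

\section{Proofs for Factor Estimation}

We use four standard results.
\begin{itemize}
\item \emph{Lata{\l}a's bound} \citep[Theorem~2]{latala}. An $N\times J$ matrix with independent centered entries and bounded fourth moments has expected spectral norm $O(\sqrt N)$ when $J\le N$.
\item \emph{Matrix Chernoff bound} \citep[Theorem~1.1]{tropp}. Let $X_k$ be independent positive semidefinite $n\times n$ matrices with $\|X_k\|\le R$, and let $\mu=\lambda_{\min}(\sum_k\E X_k)$. Then $\Pr\{\lambda_{\min}(\sum_kX_k)\le\mu/2\}\le ne^{-\mu/(8R)}$.
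\item \emph{Bernstein's inequality} \citep[Theorem~2.8.2]{vershynin}. Independent centered variables $E_k$ with bounded sub-exponential norms satisfy $\Pr(|\sum_ka_kE_k|\ge t)\le2\exp\{-c\min(t^2/\|a\|^2,\,t/\|a\|_\infty)\}$.
\item \emph{Wedin's bound.} If $G$ has rank $K$, the leading $K$ right singular vectors $V$ of $G$ and $\widehat V$ of any $\widehat G$ satisfy $\min_O\|\widehat V-VO\|_F\lesssim\|\widehat G-G\|_F/\sigma_K(G)$, with $O$ orthogonal.
\end{itemize}

\subsection{Geometry of Exact Factorizations}

For an exact $\Phi$, let $\Psi_1$ and $\Psi_2$ have rows $\phi(\beta_i)$ and $\phi(\alpha_j)$, and put $H_g=\sqrt{NJ/n_g}\,\JJ_{n_g}\Psi_g$. We call $\gamma$ \emph{bounded} if $\|S\|+\|S^{-1}\|+\|b\|\lesssim1$.

\begin{lemma}\label{lem:geometry}
Let $\Phi$ be exact with $|\Phi|_\infty\lesssim1$.
\begin{enumerate}
\item[(a)] The eigenvalues of $J^{-1}\sum_jA_jA_j^\top$ and $N^{-1}\sum_iB_iB_i^\top$ are of order one. The space $\mathcal T$ of all matrices of the form $(\delta_i^\top A_j+\eta_j^\top B_i)$ does not depend on $\Phi$.
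\item[(b)] Every $\Theta\in\cA$ is congruent to $\Theta(\gamma;\Phi)$ for some bounded $\gamma$. For $\Theta^*$ we call this value $\gamma_0$; its bound depends only on $K$, $C_0$ and $|\Phi|_\infty$.
\item[(c)] For bounded $\gamma$, the configuration $\Theta=\Theta(\gamma;\Phi)$ satisfies $\JJ_ND(\Theta)\JJ_J=\JJ_ND(\Theta^*)\JJ_J$ and
\[
l_g(\Theta)=\|H_gp_g(\gamma)\|^2,\qquad d(\Theta)\asymp\|\gamma-\gamma_0\|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Theta\in\cA$. Let $U,V,X_1,X_2$ be the centered matrices with rows $u_i-\bar u$, $v_j-\bar v$, $x_i-\bar x$ and $a_j-\bar a$. Double centering gives
\[
UV^\top=\tfrac12\JJ_NM^*\JJ_J=X_1X_2^\top .
\]
Taking $\Theta=\Theta^*$ and using Assumption~1.2 shows that the $K$-th singular value of this matrix is at least $\sqrt{NJ}/C_0$. We have $\sigma_K(UV^\top)\le\sigma_K(U)\|V\|$, the analogous inequalities for the other factors, and bounded rows. Hence the singular values of $U$ and $X_1$ are of order $\sqrt N$, and those of $V$ and $X_2$ are of order $\sqrt J$. It follows that
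\[
x_i-\bar x=G(u_i-\bar u),\qquad a_j-\bar a=G^{-\top}(v_j-\bar v),\qquad \|G\|+\|G^{-1}\|\lesssim1 .
\]
Bounded means and nondegenerate covariances give the eigenvalue claim in (a). The display with $\Theta=\Theta^*$ shows that affine functions of $u_i$ are exactly affine functions of $x_i^*$, and likewise for $v_j$ and $a_j^*$. This completes (a).

For (b), write $G=OS^{1/2}$ with $O$ orthogonal, so that $G^{-\top}=OS^{-1/2}$. Apply $O^\top$ to $\Theta$ and translate it so that $x_i=S^{1/2}u_i$. Then $a_j=S^{-1/2}(v_j+b)$ for a bounded vector $b$.

The first two claims of (c) follow from \eqref{eq:additive}, whose left side is the $(i,j)$ entry of $D(\Theta)-D(\Theta^*)$ plus $\tau_0$. The bound $d(\Theta)\lesssim\|\gamma-\gamma_0\|$ holds because the points are Lipschitz in $\gamma$. For the converse, consider the rigid-motion invariants
\begin{align*}
\langle x_i-\bar x,x_k-\bar x\rangle&=(u_i-\bar u)^\top S(u_k-\bar u),\\
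\langle x_i-\bar x,\bar a-\bar x\rangle&=(u_i-\bar u)^\top(\bar v+b-S\bar u).
\end{align*}
Their values at $\gamma$ and $\gamma_0$ differ by $O(d(\Theta))$, uniformly in $i$ and $k$. Since $\sigma_K(U)\gtrsim\sqrt N$, the first gives $\|S-S_0\|_F\lesssim d(\Theta)$. The second then gives $\|b-b_0\|\lesssim d(\Theta)$.
\end{proof}

\subsection{Bounds for the Least Squares Operator}

\begin{lemma}\label{lem:design}
With high probability, every fold $\Omega$ satisfies
\begin{equation}\label{eq:design}
\sum_{(i,j)\in\Omega}X_{ij}^2\ge\frac1{2L}\|X\|_F^2\qquad\text{for all }X\in\mathcal T .
\end{equation}
On this event, for every exact $\Phi$ with $|\Phi|_\infty\lesssim1$ and all $i,j$,
\begin{equation}\label{eq:gram}
\sum_{j\in\Omega_{i\cdot}}A_jA_j^\top\succeq cJI,\qquad\sum_{i\in\Omega_{\cdot j}}B_iB_i^\top\succeq cNI .
\end{equation}
\end{lemma}

\begin{proof}
Let $P_A$ and $P_B$ project onto the column spaces of the matrices with rows $A_j^\top$ and $B_i^\top$, computed from $\Phi^*$. The projection onto $\mathcal T$ is $X\mapsto P_BX+(I-P_B)XP_A$. By Lemma~\ref{lem:geometry}(a), the projection $T_{ij}$ of $e_ie_j^\top$ satisfies $\|T_{ij}\|_F^2\le\|P_Be_i\|^2+\|P_Ae_j\|^2\lesssim1/J$. The operators $1_{\{(i,j)\in\Omega\}}T_{ij}\otimes T_{ij}$ on $\mathcal T$ are independent, and their expectations sum to $I/L$. By the matrix Chernoff bound, \eqref{eq:design} fails with probability $O(Ne^{-cJ})=o(1)$. To obtain \eqref{eq:gram}, apply \eqref{eq:design} to elements of $\mathcal T$ supported on one row or one column, and use Lemma~\ref{lem:geometry}(a).
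\end{proof}

\begin{lemma}\label{lem:ls}
Suppose \eqref{eq:design} holds, $\Phi$ is exact with $|\Phi|_\infty\lesssim1$, and $|\widehat\Phi-\Phi|_\infty=o(1)$.
\begin{enumerate}
\item[(a)] There is an exact $\Phi'$ with $\Phi'-\widehat\Phi\in\cZ$ and $|\Phi'-\Phi|_\infty\lesssim|\widehat\Phi-\Phi|_2$.
\item[(b)] We have $\cL_\Omega\cD z=z$ for $z\in\cZ$. For all $X$, $|\cL_\Omega X|_2\lesssim|X|_2$ and $|\cL_\Omega X|_\infty\lesssim|X|_\infty$.
\item[(c)] Every coordinate of $\cL_\Omega X$ has the form $\sum_{(i,j)\in\Omega}\pi_{ij}X_{ij}$, with $\sum\pi_{ij}^2\lesssim1/J$ and $\max|\pi_{ij}|\lesssim1/J$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Define
\[
G=\begin{pmatrix}g_0&g_1^\top\\ g_2&G_3\end{pmatrix}=\Bigl\{\sum_j(\widehat\alpha_j-\alpha_j)\widehat A_j^\top\Bigr\}\Bigl\{\sum_jA_j\widehat A_j^\top\Bigr\}^{-1}.
\]
By Lemma~\ref{lem:geometry}(a), the inverse exists and $\|G\|\lesssim|\widehat\Phi-\Phi|_2$. Set
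\[
\alpha_j'=\alpha_j+GA_j,\qquad u_i'=(I+2G_3)^{-\top}(u_i-g_1),\qquad r_i'=r_i-g_0-2g_2^\top u_i' .
\]
Then $\sum_j(\alpha'_j-\widehat\alpha_j)\widehat A_j^\top=0$. Since $c_j'=c_j+g_0+2g_1^\top v_j$ and $v_j'=g_2+(I+2G_3)v_j$, substitution gives $m(\beta_i',\alpha_j')=m(\beta_i,\alpha_j)$. Every parameter has moved by $O(\|G\|)$.

(b) For $z\in\cZ$, the matrices $(\delta_i^\top\widehat A_j)$ and $(\eta_j^\top\widehat B_i)$ are orthogonal. Hence $|\cD z|_2\gtrsim|z|_2$ by Lemma~\ref{lem:geometry}(a). The matrix $(\delta_i^\top A_j+\eta_j^\top B_i)\in\mathcal T$ differs from $\cD z$ by $o(|z|_2)$ in the norm $|\cdot|_2$. So \eqref{eq:design} gives $|1_\Omega\cD z|_2\gtrsim|z|_2$ on $\cZ$. This proves that the least squares solution is unique and that $\cL_\Omega\cD z=z$. If $z=\cL_\Omega X$, then $1_\Omega\cD z$ is an orthogonal projection of $X$, so $|z|_2\lesssim|X|_2$.

Replacing $(\delta_i,\eta_j)$ by $(\delta_i+G^\top\widehat B_i,\eta_j-G\widehat A_j)$ leaves $\cD z$ unchanged for any matrix $G$, and a suitable $G$ moves any increment into $\cZ$. Thus $z=\cL_\Omega X$ also solves the unconstrained problem. Its normal equation for row $i$ is
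\[
\Bigl(\sum_{j\in\Omega_{i\cdot}}\widehat A_j\widehat A_j^\top\Bigr)\delta_i=\sum_{j\in\Omega_{i\cdot}}\widehat A_j\,(X_{ij}-\eta_j^\top\widehat B_i),
\]
and there is a similar equation for each column. The bounds \eqref{eq:gram} persist for $\widehat A_j$ and $\widehat B_i$. Therefore
\begin{equation}\label{eq:pointwise}
\|z_{ij}\|\lesssim\frac1J\sum_{j'}|X_{ij'}|+\frac1N\sum_{i'}|X_{i'j}|+|X|_2\lesssim|X|_\infty .
\end{equation}

(c) By the Cauchy--Schwarz inequality, the middle expression in \eqref{eq:pointwise} is at most $3\|X\|_F/\sqrt J$. It is at most $3/J$ when $X$ has a single nonzero entry equal to one. These are the two claims.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:factor}}

Put $\epsilon_0=J^{-1/(K+3)}$, so that $\xi\le\epsilon_0$.

\textbf{Spectral start.} Let $P=f(M^*)$, with $f$ applied entrywise. Under the joint law of the folds and the data, $\widetilde Y-P$ has independent centered entries with bounded fourth moments. By Lata{\l}a's bound and Markov's inequality, $\|\widetilde Y-P\|\le\sqrt N\log J$ with high probability. Rounding the points $a_j^*$ to a grid with at most $k_0$ nodes gives a matrix $P_0$ of rank at most $k_0$ with $|P-P_0|_\infty\lesssim k_0^{-1/K}$. From $\|\widetilde Y-\widehat X\|_F\le\|\widetilde Y-P_0\|_F$ we get
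\[
\|\widehat X-P_0\|_F^2\le2\langle\widetilde Y-P_0,\widehat X-P_0\rangle\le2\bigl(\sqrt{2k_0}\,\|\widetilde Y-P\|+\|P-P_0\|_F\bigr)\|\widehat X-P_0\|_F .
\]
Clipping does not increase the error relative to $P$, and $f^{-1}$ is Lipschitz on the clipping interval. Hence
\[
|M^0-M^*|_2\lesssim\sqrt{k_0/J}\,\log J+k_0^{-1/K}\lesssim\epsilon_0 .
\]

Let $V^*$ contain the $K$ right singular vectors of $\JJ_NM^*\JJ_J$, and let $O$ be the orthogonal matrix in Wedin's bound. Define $\Phi$ as follows. The $v_j$ are the rows of $V=\sqrt JV^*O$, and the $u_i$ are the rows of $\JJ_NM^*\JJ_JV/(2J)$. The $c_j$ are the column means of $M^*$, and the $r_i$ are its row means minus its grand mean. This factorization is exact. The columns of $V^*$ are an orthonormal basis for the span of the centered column coordinates, so Assumptions~1.1 and~1.2 bound the $v_j$, and hence $|\Phi|_\infty$, in terms of $(K,C_0)$. We take $C_1$ larger than this bound. Wedin's bound and the contraction property of projections give
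\begin{equation}\label{eq:alpha0}
J^{-1}\sum_j\|\alpha_j^0-\alpha_j\|^2\lesssim\epsilon_0^2 .
\end{equation}

At every later step we condition on the partition, assumed to satisfy \eqref{eq:design}, and on the data already used. The observations in new folds remain independent and keep their original laws.

\textbf{Row and column refinement.} Let $A_j^0$ correspond to $\alpha_j^0$. By \eqref{eq:gram}, \eqref{eq:alpha0} and Weyl's inequality, $\sum_{j\in\Omega_{i\cdot}}A_j^0A_j^{0\top}\succeq cJI$ for all $i$. Since $f'$ is bounded below on compact sets, each row objective is $cJ$-strongly convex on the ball of radius $C_1$. This ball contains $\beta_i$, and the gradient at $\beta_i$ is
\[
\sum_{j\in\Omega_{i\cdot}}\{f(m(\beta_i,\alpha_j^0))-f(m^*_{ij})\}A_j^0-\sum_{j\in\Omega_{i\cdot}}\{y_{ij}-f(m^*_{ij})\}A_j^0 .
\]
The first sum is $O(J\epsilon_0)$ by \eqref{eq:alpha0}. With high probability, the second is $O(J\xi)$ for all $i$, by Bernstein's inequality and a union bound. Strong convexity gives $\max_i\|\widehat\beta_i-\beta_i\|\lesssim\epsilon_0$. The same argument with rows and columns exchanged gives $\max_j\|\widehat\alpha_j-\alpha_j\|\lesssim\epsilon_0$.

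\textbf{Gauss--Newton steps.} Suppose $|\widehat\Phi-\Phi|_\infty\lesssim\epsilon=o(1)$. By Lemma~\ref{lem:ls}(a), we may move $\Phi$ by $O(\epsilon)$ so that $z^*=\Phi-\widehat\Phi\in\cZ$. Define $h$ by \eqref{eq:h} at the current $\widehat\Phi$, and write $h(z^*)=(h_{ij}(z^*_{ij}))$. On a new fold,
\begin{equation}\label{eq:EW}
\E W=\cD z^*+h(z^*).
\end{equation}
Consequently,
\[
\widehat\Phi+\cL_\Omega W-\Phi=\cL_\Omega(W-\E W)+\cL_\Omega h(z^*).
\]
The second term is $O(\epsilon^2)$ in $|\cdot|_\infty$ by Lemma~\ref{lem:ls}(b). By Lemma~\ref{lem:ls}(c) and Bernstein's inequality, each coordinate of the first term exceeds $t$ in absolute value with probability at most $2\exp\{-cJ\min(t^2,t)\}$. So the first term is $O(\xi)$ in $|\cdot|_\infty$ with high probability, and $\E|\cL_\Omega(W-\E W)|_{2s}^{2s}\lesssim J^{-s}$.

After $k$ steps the uniform error is therefore $O(\epsilon_0^{2^k}+\xi)$. In step $K$, the second term is $O(\epsilon_0^{2^K}+\xi^2)=O(J^{-1/2})$, because $2^K/(K+3)\ge1/2$. Both claims follow. The exact factorization has moved by $o(1)$ in total, and it depends only on the partition and the data read by Algorithm~\ref{alg:factor}. \qed

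\section{Proofs for Bias Reduction}\label{app:bias}

Fix $\varepsilon>0$; constants may now depend on $\varepsilon$. Apply Theorem~\ref{thm:factor}, and then Lemma~\ref{lem:ls}(a) once more. With probability at least $1-\varepsilon/2$, \eqref{eq:design} holds and there is a bounded exact $\Phi$ such that
\begin{equation}\label{eq:good}
z^*=\Phi-\widehat\Phi\in\cZ,\qquad|z^*|_\infty\le C\xi,\qquad|z^*|_{2s}\lesssim J^{-1/2},
\end{equation}
where $C$ does not depend on $\varepsilon$. In this appendix and in Appendix~\ref{app:main}, we condition on the partition and the data read by Algorithm~\ref{alg:factor}, and work on this event. Then $\Phi$, $z^*$, $h$, $H_g$ and the operators $\cL_\Omega$ are deterministic. Increments computed from disjoint collections of folds are independent.

Call a random $N\times J$ matrix $X$ \emph{regular} if $|\E X|_\infty\lesssim1$ and the covariance matrix of $\ve X$ has spectral norm $O(1)$. An array of vectors is regular if each of its coordinate matrices is regular. The next lemma controls all the dependence that the recursion creates.

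\begin{lemma}\label{lem:regular}
Regularity is preserved by sums of boundedly many terms, by entrywise multiplication with a bounded deterministic matrix, by $\cL_\Omega$, and by the entrywise product of two independent regular matrices.
\end{lemma}

\begin{proof}
The first two claims are immediate. The third follows from Lemma~\ref{lem:ls}(b), because $|\cdot|_2$ is the Euclidean norm of the whole array divided by $\sqrt{NJ}$. For the fourth, let the vectorized matrices have means $\mu,\mu'$ and covariances $\Sigma,\Sigma'$. Their entrywise product has mean $\mu\circ\mu'$ and covariance
\[
\Sigma\circ\Sigma'+\diag(\mu')\,\Sigma\diag(\mu')+\diag(\mu)\,\Sigma'\diag(\mu).
\]
Since $\Sigma\circ\Sigma'$ is a principal submatrix of $\Sigma\otimes\Sigma'$, its norm is at most $\|\Sigma\|\|\Sigma'\|$.
\end{proof}

\begin{lemma}\label{lem:taylor}
Let the functions $\chi_{ij}$ and their derivatives up to order $s$ be uniformly bounded on the unit ball. Let $z^1,\ldots,z^{s-1}$ be independent and regular, with $|\E z^k|_\infty\lesssim\xi$ and $|\E z^k-z^*|_2\le e$. Then $X=\Tay\chi[z^1,\ldots,z^{s-1}]$ is regular and
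\[
|\E X-\chi(z^*)|_2\lesssim e+J^{-s/2}.
\]
If every $\chi_{ij}$ has zero value and gradient at zero, then $|\E X|_\infty\lesssim\xi^2$, and $e$ can be replaced by $\xi e$ in this bound.
\end{lemma}

\begin{proof}
Each term of $X$ is a bounded deterministic matrix times an entrywise product of coordinates of distinct arrays $z^k$. So $X$ is regular by Lemma~\ref{lem:regular}. By independence and multilinearity, $\E X=\Tay\chi[\E z^1,\ldots,\E z^{s-1}]$. Replace the arguments by $z^*$ one at a time. The term of order $k\ge1$ changes by $O(\xi^{k-1}e)$ in $|\cdot|_2$. By Taylor's theorem, $\Tay\chi[z^*,\ldots,z^*]_{ij}$ differs from $\chi_{ij}(z^*_{ij})$ by $O(\|z^*_{ij}\|^s)$. In $|\cdot|_2$ this remainder is $O(|z^*|_{2s}^s)=O(J^{-s/2})$. Under the last hypothesis, only terms with $k\ge2$ are present, which gives the remaining claims.
\end{proof}

\begin{lemma}\label{lem:features}
For $g=1,2$, the matrices $\widehat H_g$ and $\widehat H'_g$ are independent. Each has the form $H_g+\Xi+E$, where $\Xi$ is deterministic with $\|\Xi\|_F^2\lesssim\nu$, and every column of $E$ is centered with covariance at most $CI$.
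\end{lemma}

\begin{proof}
We show by induction that an increment $z$ of depth $t\le s$ is regular and satisfies
\[
|\E z|_\infty\lesssim\xi,\qquad|\E z-z^*|_2\lesssim\xi^{t+1}+J^{-s/2}.
\]
This is clear for $t=0$. For the induction step, the matrix $1_\Omega W$ has independent entries with bounded means and variances, so it is regular. By Lemmas~\ref{lem:regular} and~\ref{lem:taylor}, the increment \eqref{eq:recursion} is regular. By \eqref{eq:EW} and Lemma~\ref{lem:ls}(b),
\[
\E z-z^*=\cL_\Omega\bigl(h(z^*)-\E\,\Tay h[z^1,\ldots,z^{s-1}]\bigr).
\]
The last part of Lemma~\ref{lem:taylor} shows that this is $O(\xi^2)$ in $|\cdot|_\infty$ and $O(\xi^{t+2}+J^{-s/2})$ in $|\cdot|_2$. The induction is complete.

At depth $s$ the bias is $O(J^{-s/2})$, since $\log N\lesssim\log J$. Apply Lemma~\ref{lem:taylor} to each coordinate of the row features. The resulting matrix $X$ is regular, has entries $X_{ij}=X_i$, and has bias $O(J^{-s/2})$ in $|\cdot|_2$. Hence the vector $(\sqrt JX_i)_{i\in[N]}$ has squared bias $O(NJ\cdot J^{-s})=O(\nu)$. For any $\pi\in\R^N$,
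\[
\Var\Bigl(\sum_i\pi_i\sqrt JX_i\Bigr)=\Var\Bigl(\sum_{i,j}\frac{\pi_i}{\sqrt J}X_{ij}\Bigr)\lesssim\|\pi\|^2 .
\]
Multiplication by $\JJ_N$ preserves both bounds. The column features are treated in the same way. The two copies use disjoint folds, so they are independent.
\end{proof}

\section{Proofs for Configuration Recovery}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\gamma_0$ be given by Lemma~\ref{lem:geometry} for the factorization $\Phi$ in \eqref{eq:good}. By the choice of $C_1$, we have $\gamma_0\in\Gamma$. Write $l_g(\gamma)=\|H_gp_g(\gamma)\|^2$, so that $l_g(\gamma_0)=0$. The maps $p_g$ are bounded and Lipschitz on $\Gamma$.

Fix $g$ and omit it from the notation for the moment. By Lemma~\ref{lem:features}, $\widehat H=H+\Xi+E$ and $\widehat H'=H+\Xi'+E'$. Let $\Pi$ be the projection onto the column space of $H$; it is deterministic and has bounded rank. With $p=p(\gamma)$,
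\begin{equation}\label{eq:expand}
\widehat l(\gamma)=\|Hp\|^2+\langle Hp,R_1p\rangle+p^\top R_2p+p^\top R_3p,
\end{equation}
where
\[
R_1=\Pi(\Xi+E+\Xi'+E'),\qquad R_2=\Xi^\top\Xi'+\Xi^\top E'+E^\top\Xi',\qquad R_3=E^\top E'.
\]
The covariance bounds give $\E\|R_1\|_F^2\lesssim1+\nu$ and $\E\|R_2\|_F\lesssim\nu+\sqrt\nu\lesssim1+\nu$. Each entry of $R_3$ is the inner product of two independent centered vectors in $\R^{n_g}$, with covariances $\Sigma,\Sigma'\preceq CI$. Its second moment is $\tr(\Sigma\Sigma')\lesssim n_g$. By Markov's inequality, with conditional probability at least $1-\varepsilon/2$, for both values of $g$,
\[
\|R_1\|^2+\|R_2\|\lesssim1+\nu,\qquad\|R_3\|\lesssim\sqrt{n_g}.
\]
In \eqref{eq:expand}, use $|\langle Hp,R_1p\rangle|\le\frac12\|Hp\|^2+\frac12\|R_1p\|^2$. Let $\zeta_g=p(\gamma_0)^\top R_3\,p(\gamma_0)$, which does not depend on $\gamma$. We obtain, for all $\gamma\in\Gamma$,
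\begin{equation}\label{eq:uniform}
|\widehat l_g(\gamma)-\zeta_g-l_g(\gamma)|\le\tfrac12l_g(\gamma)+C\bigl(1+\nu+\sqrt{n_g}\,\|\gamma-\gamma_0\|\bigr).
\end{equation}

Let $\gamma_1$ be a point of the net with $\|\gamma_1-\gamma_0\|\le1/N$. Since $\|H_g\|^2\lesssim NJ$, we have $l_g(\gamma_1)\lesssim1$. Compare the objective at $\widehat\gamma$ and at $\gamma_1$. The constants $\zeta_g$ cancel. By \eqref{eq:uniform} and $1\le w\le\sqrt{N/J}$,
\[
l_1(\widehat\gamma)+w\,l_2(\widehat\gamma)\lesssim w(1+\nu)+\sqrt N\,\|\widehat\gamma-\gamma_0\|.
\]
Let $\overline\Theta=\Theta(\widehat\gamma;\Phi)$. It belongs to $\cA$ by Lemma~\ref{lem:geometry}(c) and the choice of $C_2$. The same lemma and $w(1+\nu)\le\sqrt{N/J}+\nu$ give
\[
l_1(\overline\Theta)+w\,l_2(\overline\Theta)\lesssim\sqrt N\{d(\overline\Theta)+J^{-1/2}\}+\nu .
\]
Thus either $d(\overline\Theta)\le J^{-1/2}$, or $\overline\Theta$ satisfies the constraint in \eqref{eq:omega} for a constant $\lambda$. In both cases $d(\overline\Theta)\le J^{-1/2}+\omega_\lambda(\Theta^*)$. Finally, $\widehat\Theta$ and $\overline\Theta$ use the same $\widehat\gamma\in\Gamma$, so $d_c(\widehat\Theta,\overline\Theta)\le C\xi$ by \eqref{eq:good}. The triangle inequality completes the proof. \qed

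\subsection{Proofs of the Corollaries and the Minimax Upper Bound}\label{app:consequences}

Apply Lemma~\ref{lem:geometry} to $\Phi^*$, for which $\gamma_0=(I,0)$. Every $\Theta\in\cA$ corresponds to a bounded $(S,b)$ with $d(\Theta)\asymp\|S-I\|_F+\|b\|$ and
\begin{equation}\label{eq:explicit}
\begin{aligned}
l_1(\Theta)&=NJ\,\Var_1\{\theta^\top(S-I)\theta-2b^\top\theta\},\\
l_2(\Theta)&=NJ\,\Var_2\{\theta^\top(S^{-1}-I)\theta+2b^\top S^{-1}\theta\}.
\end{aligned}
\end{equation}
Since $\|S^{-1}-I\|_F\asymp\|S-I\|_F$ and $\|S^{-1}b\|\asymp\|b\|$, definition \eqref{eq:q} gives \eqref{eq:growth}.

Below, we call $\Theta$ \emph{feasible} if it satisfies the constraints in \eqref{eq:omega}, and we write $d=d(\Theta)$. Note that $d\lesssim1$ and $l\le l_1+wl_2$.

\begin{proof}[Proof of Corollary~\ref{cor:quartic}]
As $N\ge J$ and $s\ge2$, a feasible $\Theta$ has $l(\Theta)/(NJ)\le\lambda(dJ^{-3/2}+J^{-2})=o(J^{-1})$. So \eqref{eq:quartic} gives $d^4\lesssim dJ^{-3/2}+J^{-2}$, and hence $d\lesssim J^{-1/2}$. Theorem~\ref{thm:main} gives the rate. It remains to check the two cases.

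(a) The hypotheses of CCZ include bounded points and signals, sub-exponential noise, a twice continuously differentiable link with $f'>0$, and $\sigma_K(\JJ_NM^*\JJ_J)\gtrsim\sqrt{NJ}$. The last condition and boundedness imply Assumption~1.2, as in the proof of Lemma~\ref{lem:geometry}. So Assumption~\ref{as:main} holds with $s=2$.

Take $\Theta\in\cA$ with the minimizing drift in \eqref{eq:l}. Move $\Theta$ rigidly so that its row points are centered and have diagonal covariance with nonincreasing entries. By the proof of Lemma~\ref{lem:geometry}(b), it is then induced by a bounded point of the parameter set of CCZ. Let $t$ be the distance from this point to the sign-equivalence class of their true parameter. Their hypotheses provide sequences $\rho_{NJ}=o(q_{NJ}/\sqrt{NJ})$ and $c_{NJ}\gg\delta_{NJ}^2\ge J^{-1}$ with the following properties.
\begin{itemize}
\item If $t\ge\rho_{NJ}$, then $l(\Theta)\gtrsim NJc_{NJ}$. This is their Assumption~2.3.
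\item If $t<\rho_{NJ}$, then $l(\Theta)\gtrsim q_{NJ}^2t^2$ and $d\lesssim t$. These are the local growth inequality in the proof of their Lemma~13, and their Lemma~14.
\end{itemize}
In the first case, $l(\Theta)\gtrsim NJ\cdot J^{-1}$. In the second, $q_{NJ}^2\ge NJ\rho_{NJ}^2\ge NJt^2$, so $l(\Theta)\gtrsim NJd^4$. This proves \eqref{eq:quartic}.

(b) A polynomial of degree at most two that vanishes at five distinct points of the ellipse is a multiple of $\theta^\top Q\theta-1$. Choose one point from each arc. The variance of $\theta^\top T\theta+b^\top\theta$ over these points is a quadratic form in the symmetric matrix $T$ and the vector $b$, with kernel spanned by $(Q,0)$. By compactness of the arcs, it is at least $c(\min_t\|T-tQ\|_F^2+\|b\|^2)$, uniformly over the choice. Averaging over choices of points from set $g$ gives the same bound for $\Var_g$, with a smaller $c$.

Put $e=\{l(\Theta)/(NJ)\}^{1/2}\lesssim1$. By \eqref{eq:explicit}, there are bounded numbers $t,t'$ such that
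\[
b=O(e),\qquad S=I+tQ+O(e),\qquad S^{-1}=I-t'Q+O(e).
\]
Multiplying the last two relations gives $(t-t')Q-tt'Q^2=O(e)$. The ellipse is not a circle, so $Q$ and $Q^2$ are linearly independent. Hence $|t-t'|+|tt'|\lesssim e$, and $t^2\le|tt'|+|t||t-t'|\lesssim e$. Therefore $d\lesssim\sqrt e$, which implies \eqref{eq:quartic}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:quadratic}]
A feasible $\Theta$ satisfies $q^2d^2\le\lambda(\sqrt Nd+\nu)$, so $d\lesssim\sqrt N/q^2+\sqrt\nu/q$. Theorem~\ref{thm:main} gives the bound. If $N\lesssim J^{s-1}$, then $\nu\lesssim1$, and $2/q\le J^{-1/2}+\sqrt N/q^2$. If $q\gtrsim\sqrt N$, both terms are $O(J^{-1/2})$, because $\nu\le N/J$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:minimax}]
Here $\nu\lesssim1$ and $w\asymp\sqrt{N/J}$. Let $\Theta$ be feasible with $d\ge J^{-1/2}$, so that $\nu\lesssim\sqrt Nd$. By \eqref{eq:growth},
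\[
\bigl(q_1^2+\sqrt{N/J}\,q_2^2\bigr)d^2\lesssim\sqrt N\,d .
\]
Together with $d\lesssim1$, this gives $\omega_\lambda(\Theta^*)\lesssim\mathcal R(q_1,q_2)$ uniformly on $\mathcal C(q_1,q_2)$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\section{Proofs for the Minimax Lower Bound}

Constants in this appendix may depend on the family in Assumption~\ref{as:family}. For two laws with densities $p$ and $p'$, write $\mathrm H^2=\int(\sqrt p-\sqrt{p'})^2$. We use that $\mathrm H^2$ is subadditive over products and that total variation distance is at most $\mathrm H$ \citep[Section~2.4]{tsybakov}.

\subsection{Auxiliary Lemmas}

Let $\mathcal U$ consist of the unit vectors $\pm e_k$ and $\pm(e_k+e_{k'})/\sqrt2$, $k<k'$, in $\R^K$. For $\kappa\in[0,1/2]$, call a finite set of points \emph{$\kappa$-spread} if, for some $\varrho$ with $\varrho^2\in[1/2,2]$, each location $\varrho\sqrt{1\pm\kappa}\,u$ with $u\in\mathcal U$ carries at least a fraction $1/(4|\mathcal U|)$ of the points.

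\begin{lemma}\label{lem:spread}
There is $c_K>0$, depending only on $K$, with the following property. If set $g$ of $\Theta^*$ is $\kappa$-spread, then its covariance is at least $c_KI$, and $q_g(\Theta^*)\ge2c_K\kappa\sqrt{NJ}$.
\end{lemma}

\begin{proof}
Let $\varsigma^2=\Var_g(\theta^\top S\theta+b^\top\theta)$. At each listed location, the polynomial is within $2\sqrt{|\mathcal U|}\,\varsigma$ of its empirical mean. Comparing the directions $e_k$ and $-e_k$ at one radius gives $\|b\|\lesssim\varsigma$. Comparing the two radii in direction $u$ then gives $\kappa|u^\top Su|\lesssim\varsigma$. The values $u^\top Su$ for $u\in\mathcal U$ determine $S$ linearly, so $\kappa\|S\|_F\lesssim\varsigma$. Both claims follow.
\end{proof}

For $\mu\in\R^n$, let $P_\mu$ be the law of $n$ independent responses with signals $\mu_1,\ldots,\mu_n$.

\begin{lemma}\label{lem:mixture}
Let $n$ be large, $n\kappa^2\le1$, $\|\mu\|_\infty\lesssim1$ and $\|\Delta\|_\infty\lesssim\kappa$. For $|t|\le1$, put $\Delta_t=\Delta+t\kappa\one_n$ and $Q_t=\frac12(P_{\mu+\Delta_t}+P_{\mu-\Delta_t})$. Then $\mathrm H^2(Q_0,Q_t)\lesssim t^2n^2\kappa^4$.
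\end{lemma}

\begin{proof}
We bound the Fisher information of the path $t\mapsto Q_t$, whose density we denote by $\bar p_t$. Fix $t$, and let $p_a$ be the density of $P_{\mu+a\Delta_t}$ for $|a|\le1$. Let $\dot\ell_{j,a}$ and $\ddot\ell_{j,a}$ be the first two derivatives of the $j$-th log density with respect to its signal, evaluated at $\mu_j+a\Delta_{t,j}$. Then
\[
\partial_t\bar p_t=\frac\kappa2\Bigl[p_a\sum_j\dot\ell_{j,a}\Bigr]_{a=-1}^{a=1}=\frac\kappa2\int_{-1}^1p_aZ_a\,da,
\]
where
\[
Z_a=\Bigl(\sum_j\dot\ell_{j,a}\Bigr)\Bigl(\sum_j\Delta_{t,j}\dot\ell_{j,a}\Bigr)+\sum_j\Delta_{t,j}\ddot\ell_{j,a}.
\]
We have $\dot\ell=\vartheta'\,(y-f)$ and $\ddot\ell=\vartheta''\,(y-f)-\vartheta'f'$. Under $p_a$, the $\dot\ell_{j,a}$ are independent and centered, and both derivatives have bounded eighth moments. So the two sums in the product have $L^8$ norms $O(\sqrt n)$ and $O(\kappa\sqrt n)$, and the last sum has $L^4$ norm $O(n\kappa)$. Hence $\int p_aZ_a^4\lesssim(n\kappa)^4$.

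The natural parameters $\vartheta_{j,a}$ of $p_a$ and $\vartheta_{j,1}$ of $p_1$ differ by $O(\kappa)=o(1)$. A second-order expansion of $\psi$ gives
\[
\int\frac{p_a^3}{p_1^2}=\exp\sum_j\{\psi(3\vartheta_{j,a}-2\vartheta_{j,1})-3\psi(\vartheta_{j,a})+2\psi(\vartheta_{j,1})\}\le e^{Cn\kappa^2}\lesssim1 .
\]
Since $\bar p_t\ge p_1/2$, two applications of the Cauchy--Schwarz inequality yield
\[
\int\frac{(\partial_t\bar p_t)^2}{\bar p_t}\le\kappa^2\int_{-1}^1\Bigl(\int\frac{p_a^3}{p_1^2}\Bigr)^{1/2}\Bigl(\int p_aZ_a^4\Bigr)^{1/2}da\lesssim n^2\kappa^4 .
\]
The left side equals $4\int(\partial_t\sqrt{\bar p_t})^2$. Integrating along the path proves the lemma.
\end{proof}

\subsection{Completion of the Proof of Theorem~\ref{thm:minimax}}

Take $c_K$ from Lemma~\ref{lem:spread} and $C_0\ge\max\{2,1/c_K\}$. Let $r_*$ be the second term of $\mathcal R(q_1,q_2)$. It suffices to prove a lower bound of order $\xi$ in all cases, and one of order $r_*$ when $r_*\ge\xi$.

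\textbf{The cost of locating the objects.} Distribute each set as evenly as possible over the locations $\sqrt{1\pm1/2}\,u$, $u\in\mathcal U$, and set $\tau_0=0$. For $i\in[N]$, obtain $\Theta^{(i)}$ by adding $c'\xi e_1$ to $x_i$, where $c'>0$ is a small constant. Both sets remain $1/2$-spread, so these parameters belong to $\mathcal C(q_1,q_2)$.

For $i\ne i'$, choose a third row with the same original location as row $i$. Its distance to row $i$ is $c'\xi$ in $\Theta^{(i)}$ and zero in $\Theta^{(i')}$. Hence $d_c(\Theta^{(i)},\Theta^{(i')})\ge c'\xi/2$. The two signal matrices differ in two rows, by $O(c'\xi)$ per entry. So the Kullback--Leibler divergence is at most $Cc'^2\log N$. By Fano's inequality, any rule for identifying $i$ errs with probability at least $1-Cc'^2-\log2/\log N\ge1/2$ under some $\Theta^{(i)}$. Thus any estimator has error at least $c'\xi/4$ with probability at least $1/2$ under one of these parameters.

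\textbf{The cost of alignment.} Suppose $r_*\ge\xi$. Put $t=c'r_*$ with a small constant $c'\in(0,1)$, and $\kappa_g=q_g/(2c_K\sqrt{NJ})\le1/2$. The definition of $r_*$ gives
\begin{equation}\label{eq:kappa}
\kappa_1^2\lesssim\frac1{r_*J\sqrt N},\qquad\kappa_2^2\lesssim\frac1{r_*N\sqrt J}.
\end{equation}
Since $r_*\sqrt J\to\infty$, we have $J\kappa_1^2=o(1)$, $N\kappa_2^2=o(1)$ and $\kappa_1=o(t)$.

Assign directions $u_i,v_j\in\mathcal U$ as evenly as possible, with $u_1=e_1$ and $u_2=-e_1$. Let $\epsilon_i$ and $\epsilon'_j$ be independent uniform signs. The first prior has drift zero and
\[
x_i=\sqrt{1+\kappa_1\epsilon_i}\;u_i,\qquad a_j=\sqrt{1+\kappa_2\epsilon'_j}\;v_j .
\]
The second prior has points $\sqrt{1+t}\,x_i$ and $a_j/\sqrt{1+t}$, and drift $t-t'$, where $t'=t/(1+t)$. Under either prior, set $g$ is $\kappa_g$-spread with probability $1-o(1)$. By Lemma~\ref{lem:spread}, both priors give mass $1-o(1)$ to $\mathcal C(q_1,q_2)$.

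Let $m_{ij}=-\|x_i-a_j\|^2$ be the signal under the first prior. The rescaling preserves $x_i^\top a_j$, so the signal under the second prior is
\[
m_{ij}-t\kappa_1\epsilon_i+t'\kappa_2\epsilon'_j .
\]
Let $\mathbb P_0$ and $\mathbb P_1$ be the marginal laws of the data under the two priors. Let $\mathbb P_{1/2}$ be the marginal law for the intermediate signal $m_{ij}-t\kappa_1\epsilon_i$. This signal need not be of the form \eqref{eq:model}.

To compare $\mathbb P_0$ with $\mathbb P_{1/2}$, condition on the column signs. The rows are then independent under both laws. Row $i$ of $(m_{ij})$ can be written as $\mu+\epsilon_i\Delta$, where $\mu$ and $\Delta$ do not depend on $\epsilon_i$, $\|\mu\|_\infty\lesssim1$ and $\|\Delta\|_\infty\lesssim\kappa_1$. Its two laws are $Q_0$ and $Q_{-t}$ in Lemma~\ref{lem:mixture}, with $n=J$ and $\kappa=\kappa_1$. Summing over the rows and then averaging over the column signs gives
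\[
\mathrm{TV}(\mathbb P_0,\mathbb P_{1/2})\lesssim\sqrt N\,tJ\kappa_1^2\lesssim c',
\]
where the last step uses \eqref{eq:kappa}. To compare $\mathbb P_{1/2}$ with $\mathbb P_1$, condition on the row signs and apply the lemma to the columns, with $n=N$ and $\kappa=\kappa_2$. This gives
\[
\mathrm{TV}(\mathbb P_{1/2},\mathbb P_1)\lesssim\sqrt J\,tN\kappa_2^2\lesssim c'.
\]
For small $c'$, it follows that $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1/2$.

The distance between the first two row points is $2$-Lipschitz with respect to $d_c$. It equals $2+O(\kappa_1)$ under the first prior and $2\sqrt{1+t}+O(\kappa_1)$ under the second. As $\kappa_1=o(t)$, any two configurations drawn from different priors are at $d_c$-distance at least $t/3$. Given an estimator, consider the test that selects the prior whose support is nearer to the estimate. Its two error probabilities sum to at least $1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)\ge1/2$. So under one of the priors, the estimator has error at least $t/6$ with probability at least $1/4$. Discarding the prior mass $o(1)$ outside $\mathcal C(q_1,q_2)$ leaves a parameter in the class for which this probability is at least $1/5$. \qed

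\end{document}
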